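# Loop Obstructions in Random Feature Ensembles: When Is an Ensemble a Kernel Machine?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the feature distributions for which an infinite ensemble of finite-width random feature ridge regressors is a kernel machine. We allow any width-dependent effective kernel and any rule for choosing its coefficients. For features with exponential tails and a continuous, strictly positive definite kernel in input dimension at least two, the ensemble is a kernel machine at every width if and only if the feature is, up to sign, a Gaussian process times an independent random scale. The classification also holds order by order in the width $n$. The obstruction is $o(n^{-m})$ exactly when the even feature moments through order $2m+2$ are multiples of their Gaussian values. Without regularization we prove the corresponding first-order equivalence, for which three training points suffice. Random Fourier features and nonpolynomial neurons fail at first order. We also disprove a published theorem asserting that ridgeless ensembles coincide with the kernel interpolant for general features. The proofs use a finite resolvent identity to isolate the mixed train–test moments.

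## 1 Introduction

### 1.1 Ensembles of Random Feature Models

A random feature model can be enlarged by adding features or by averaging independent copies. Adding features leads to kernel regression. Whether averaging also leads to a kernel method is the basic question behind comparisons of ensembles with single wide models.

Jacot et al. (2020) answered it for features drawn from a Gaussian process. The ensemble mean is then a linear combination of kernel sections at the training inputs, close to kernel ridge regression with a larger effective ridge. In the ridgeless overparameterized case it is exactly the kernel interpolant. They left non-Gaussian features open, expecting their results to extend.

Dern, Cunningham and Pleiss (2025, Lemma 3.1 and Theorem 3.2) state such an extension. According to it, the ridgeless identity holds for every feature law that satisfies a sub-exponential tail condition and an almost-sure rank condition. We show that this statement is false, already for softplus features and one training point. Our main purpose is to identify the feature laws for which an ensemble really is a kernel method.

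### 1.2 A Mixed-Covariance Perspective on Ensemble Averaging

Our starting point is the loop expansion of Kim (2026). That work expands the errors of a single random feature model through a finite resolvent identity. It shows that the test error involves mixed train–test covariances that the training kernel does not determine.

We apply this mechanism to the ensemble predictor and reverse the question. The part of the predictor outside the span of the kernel sections is generated entirely by mixed terms. Requiring it to vanish on every training sample gives a system of equations for the feature law. We solve this system at every loop order, that is, at every power of $1/n$.

### 1.3 Relation to Earlier Work and Scope

Approximate Gaussian behavior is known in proportional regimes under concentration hypotheses (Chouard, 2022; Latourelle-Vigeant and Paquette, 2023). Simon et al. (2024) and Ruben et al. (2024) compare widths and ensembles under a Gaussian universality ansatz. These works do not give necessary conditions on the feature law, and our results do not contradict them.

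If features are read as observations, our first-order term is the familiar bias of misspecified least squares (Cochran, 1977; Dereziński, Warmuth and Hsu, 2022). The new content is the converse.

The closest probabilistic results characterize spherically invariant laws by linearity of regression on *arbitrary linear combinations* of the variables (Hardin, 1982; Eaton, 1986). The last step of Proposition 4.2 is their argument in moment form. Szabłowski (1989) treats differentiable processes using conditional variances as well as conditional means.

Our hypothesis is weaker than linear regression in two ways. An ensemble reveals only a resolvent contraction of each mixed moment, and a training sample provides only point evaluations. The second restriction matters, since Lévy processes have linear regression on point evaluations without being spherically invariant (Mansuy and Yor, 2005). Propositions 4.1 and 4.2 deal with these two difficulties in turn.

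Throughout, features are frozen and independent across the width. Shared hidden layers and feature learning are not covered. At zero ridge we prove the converse at first order only.

### 1.4 Contributions

- At any fixed positive ridge, we classify the feature laws whose ensembles are kernel machines, both to each order in $1/n$ and exactly (Proposition 4.3 and Corollary 4.4).
- At zero ridge, we show that agreement with the kernel interpolant up to $o(1/n)$ is equivalent to a fourth-moment identity (Proposition 4.5).
- We show that standard features fail these conditions, and we give a counterexample to the general ridgeless identity at every width (Subsections 5.1 and 5.2).
- We show that the failure affects test error, and that it can stay of order one when width and sample size grow proportionally (Subsection 5.3).

## 2 Preliminaries

### 2.1 Model and problem setting

Let $\phi$ be a real random function on $\mathcal X$, with kernel $k(x,x')=\mathbb E[\phi(x)\phi(x')]$. For a set $X=\{x_1,\dots,x_N\}$ of distinct points, write

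$$
\psi=\phi(X)\in\mathbb R^N,\qquad G=\mathbb E[\psi\psi^\top],\qquad g(z)=\mathbb E[\phi(z)\psi],\qquad \mathcal V_X=\operatorname{span}\{k(\cdot,x_i)\}_{i\le N}.
$$

We make three standing assumptions. The first two are as follows.

**(A1)** $\mathcal X$ is a separable metric space without isolated points, and $x\mapsto\phi(x)$ is continuous into $L^p$ for every finite $p$.

**(A2)** $G$ is invertible for every $X$.

Define the *defect* of a function $f$, the feature residual and the residual kernel by

$$
\Lambda_Xf(z)=f(z)-g(z)^\top G^{-1}f(X),\qquad \varepsilon_X=\Lambda_X\phi,\qquad k_X(z,z')=\mathbb E[\varepsilon_X(z)\varepsilon_X(z')],
$$

with $k_\varnothing=k$. Thus $\Lambda_Xf=0$ if and only if $f\in\mathcal V_X$.

**(A3)** For every finite $X$, possibly empty, the graph on $\mathcal X\setminus X$ that joins $z,z'$ when $k_X(z,z')\ne0$ is connected.

On a connected manifold of dimension at least two, (A3) follows from (A1) and (A2). Indeed, $k_X$ is continuous and $k_X(z,z)>0$ off $X$, so the graph components are open, while $\mathcal X\setminus X$ is connected. It also follows for real-analytic kernels on an interval, since any two points then have a common neighbor.

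A *training sample* consists of $X$, labels $\mathbf y\in\mathbb R^N$ and positive integers $d_1,\dots,d_N$ counting how often each input occurs. Let $\Theta=(\phi_1,\dots,\phi_n)$ be independent copies of $\phi$, and put $\psi_j=\phi_j(X)$. We fit $f=n^{-1/2}\sum_jw_j\phi_j$ by minimizing $\sum_id_i(f(x_i)-y_i)^2+\gamma\|w\|^2$. The solution is

$$
f_\Theta(z)=\frac1n\sum_{j=1}^n\phi_j(z)\psi_j^\top R_\Theta\mathbf y,\qquad R_\Theta=(K_\Theta+\Gamma)^{-1},\qquad K_\Theta=\frac1n\sum_{j=1}^n\psi_j\psi_j^\top, \tag{1}
$$

where $\Gamma=\operatorname{diag}(\gamma/d_i)$. Set $\Delta_K=K_\Theta-G$ and $R=(G+\Gamma)^{-1}$. The infinite-width predictor is $f_\infty(z)=g(z)^\top R\mathbf y$.

### 2.2 Ensemble averaging and kernel machines

For $\gamma>0$, the infinite ensemble of width-$n$ models is $\bar f_n=\mathbb E_\Theta[f_\Theta]$. We call it a *kernel machine at width $n$* if there is a function $\kappa_n:\mathcal X^2\to\mathbb R$, independent of the training sample, such that

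$$
\bar f_n\in\operatorname{span}\{\kappa_n(\cdot,x_i)\}_{i\le N}\quad\text{for every training sample.}
$$

We call it a *kernel machine to order $m$* if there are a sequence of widths tending to infinity and sample-independent functions $\kappa_n$ such that every sample admits coefficients $\alpha_n\in\mathbb R^N$ with

$$
\bar f_n(z)=\sum_{i=1}^N\alpha_{n,i}\kappa_n(z,x_i)+o(n^{-m})\quad\text{for each }z. \tag{2}
$$

These definitions include effective ridges, spectral filters and renormalized kernels. They do not require $\kappa_n$ to be symmetric or positive.

We use two families of moment conditions.

**$(\mathrm L_m)$** For all $X$ and $z$, $\mathbb E[\varepsilon_X(z)p(\psi)]=0$ for every homogeneous polynomial $p$ of degree $2m+1$. Equivalently, $z\mapsto\mathbb E[\phi(z)p(\psi)]$ belongs to $\mathcal V_X$.

**$(\mathrm W_m)$** There is a scalar $\lambda_m$ such that, for all points, distinct or not,

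$$
\mathbb E\prod_{i=1}^{2m+2}\phi(x_i)=\lambda_m\sum_{\text{pairings }P}\ \prod_{\{i,j\}\in P}k(x_i,x_j).
$$

Condition $(\mathrm L_0)$ always holds. Condition $(\mathrm W_m)$ is Wick's formula up to a scalar.

Constants below may depend on the feature law, the sample, $\gamma$ and $m$, but not on $n$. We repeatedly use that a centered average of $n$ i.i.d. variables with all moments finite has $L^p$ norm $O(n^{-1/2})$ for every finite $p$.

## 3 Loop Expansion of the Ensemble Predictor

### 3.1 Expansion at positive ridge

**Proposition 3.1 (Leading loop of the defect).** Let $\gamma>0$ and $m\ge1$, and assume $(\mathrm L_j)$ for $j<m$. Define

$$
b_m(z)=\mathbb E\big[\varepsilon_X(z)\,(\psi^\top R\psi)^m\,\psi^\top\big]R\mathbf y. \tag{3}
$$

Then

$$
\bar f_n(z)=g(z)^\top\beta_n+\frac{(-1)^m}{n^m}\,b_m(z)+r_n(z), \tag{4}
$$

where $\beta_n=G^{-1}\bar f_n(X)=R\mathbf y+O(n^{-1})$ and $|r_n(z)|\le C\,k(z,z)^{1/2}n^{-m-1/2}$.

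*Proof.* We have $\bar f_n(X)=\mathbf y-\Gamma\,\mathbb E[R_\Theta]\mathbf y$. The identity

$$
R_\Theta=R-R\Delta_KR+R\Delta_KR\Delta_KR_\Theta \tag{5}
$$

and the bound $\|R_\Theta\|\le\|\Gamma^{-1}\|$ give $\mathbb E R_\Theta=R+O(n^{-1})$. Since $I-\Gamma R=GR$, the claim on $\beta_n$ follows.

Applying $\Lambda_X$ to (1) and using exchangeability gives

$$
\Lambda_X\bar f_n(z)=\mathbb E\big[\varepsilon_X(z)\,\psi^\top R_\Theta\mathbf y\big], \tag{6}
$$

where $\varepsilon_X$ and $\psi$ belong to the first feature. Let

$$
R'=\Big(\Gamma+\frac1n\sum_{j\ge2}\psi_j\psi_j^\top\Big)^{-1},\qquad \tau=\psi^\top R'\psi.
$$

Iterating $R_\Theta=R'-n^{-1}R'\psi\psi^\top R_\Theta$ yields the finite identity

$$
\psi^\top R_\Theta=\sum_{j=0}^m\Big(-\frac\tau n\Big)^j\psi^\top R'+\Big(-\frac\tau n\Big)^{m+1}\psi^\top R_\Theta .
$$

The matrix $R'$ is independent of the first feature. Given $R'$, term $j$ is a homogeneous polynomial of degree $2j+1$ in $\psi$. For $j<m$ it therefore contributes nothing to (6).

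All three resolvents have norm at most $\|\Gamma^{-1}\|$, and $\mathbb E\,\varepsilon_X(z)^2\le k(z,z)$. By Cauchy–Schwarz, the last term contributes at most $Ck(z,z)^{1/2}n^{-m-1}$. The resolvent identity also shows that $R'-R$ is $O(n^{-1/2})$ in every $L^p$. Replacing $R'$ by $R$ in term $m$ thus costs at most $Ck(z,z)^{1/2}n^{-m-1/2}$. ∎

For $m=1$ no extra hypothesis is needed. In that case $b_1$ is the defect of a contraction of Kim's mixed train–test vertex.

### 3.2 Expansion at zero ridge

For $\gamma=0$, formula (1) is the minimum-norm interpolant when $K_\Theta$ is invertible. We set $f_\Theta=0$ otherwise. Its mean need not exist, so at zero ridge we define

$$
\bar f_n=\mathbb E[f_\Theta\mid\mathcal G],\qquad \mathcal G=\{K_\Theta\succeq G/2\}.
$$

The second part of the next result shows that this conditioning is immaterial whenever the ordinary mean exists.

**Proposition 3.2 (One-loop term of the ridgeless ensemble).** Let $\gamma=0$, and define $b_1$ by (3) with $R=G^{-1}$. Then

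$$
\bar f_n(z)=f_\infty(z)-\frac1n\,b_1(z)+O(n^{-3/2}). \tag{7}
$$

If $f_\Theta(z)$ is integrable at one width $n_0\ge N$, then it is integrable at every larger width, and $\mathbb Ef_\Theta(z)-\bar f_n(z)=O(n^{-q})$ for every $q$.

*Proof.* Put $\eta=n^{-1}\sum_j\Lambda_X\phi_j(z)\,\psi_j$. On $\mathcal G$ we have $f_\Theta(z)-f_\infty(z)=\eta^\top R_\Theta\mathbf y$ and $\|R_\Theta\|\le2\|R\|$. Independence of the features gives

$$
\mathbb E\eta=0,\qquad \mathbb E[\eta^\top R\Delta_K]R\mathbf y=b_1(z)/n.
$$

By Markov's inequality, $\Pr(\mathcal G^c)=O(n^{-q})$ for every $q$. Now insert (5). The conditioning can be removed from the first two terms by Cauchy–Schwarz, and the third is $O(n^{-3/2})$ by Hölder's inequality. This proves (7).

For $S\subset\{1,\dots,n\}$, let $f_S$ be the ridgeless predictor built from the features in $S$, and let $D_S=\det\sum_{j\in S}\psi_j\psi_j^\top$. Cramer's rule and the Cauchy–Binet formula give Jacobi's classical identities

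$$
D_S=\sum_{I\subset S,\,|I|=N}D_I,\qquad D_Sf_S=\sum_{I\subset S,\,|I|=N}D_If_I .
$$

Sum them over $|S|=n_0$. This shows that $f_\Theta$ is zero or a convex combination of these $f_S$, so $|f_\Theta(z)|\le\sum_{|S|=n_0}|f_S(z)|$.

On $\mathcal G^c$ we have $n^{-1}\sum_{j\notin S}\psi_j\psi_j^\top\not\succeq G/2$. This last event is independent of $f_S$ and has probability $O(n^{-q})$ for every $q$. There are at most $n^{n_0}$ sets $S$. Hence $\mathbb E[|f_\Theta(z)|\mathbf 1_{\mathcal G^c}]$ decays faster than every power of $n$. ∎

## 4 Rigidity of the Mixed Vertices

### 4.1 Removing the resolvent contraction

The coefficient $b_m$ contracts a moment tensor against $m$ copies of the same resolvent. Varying the $N$ diagonal entries of $\Gamma$ is nevertheless enough to recover the whole tensor.

**Proposition 4.1 (Diagonal regularizers detect every mixed moment).** Suppose that

$$
\mathbb E\Big[\varepsilon_X(z)\big(\psi^\top(G+\Gamma)^{-1}\psi\big)^m\phi(x_i)\Big]=0 \tag{8}
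$$

for all $X$, $z$, $i$ and all positive diagonal matrices $\Gamma$. Then $(\mathrm L_m)$ holds.

*Proof.* First suppose that the graph of nonzero entries of $G$ is connected. Fix $z$ and $i$, and define the even homogeneous polynomial

$$
c(t)=\mathbb E\big[\varepsilon_X(z)\,\phi(x_i)\,(t^\top\psi)^{2m}\big],\qquad t\in\mathbb R^N.
$$

For $t\sim\mathcal N(0,R)$, the mean of $(t^\top\psi)^{2m}$ over $t$ is $(2m-1)!!\,(\psi^\top R\psi)^m$. So (8) says that

$$
\int_{\mathbb R^N}c(t)\,e^{-t^\top Gt/2}\,e^{-\sum_a\Gamma_{aa}t_a^2/2}\,dt=0 .
$$

For $s\in\{\pm1\}^N$, write $s\circ t$ for the coordinatewise product, and put $q_s(t)=(s\circ t)^\top G(s\circ t)$. Fold the integral onto the positive orthant. Uniqueness of the Laplace transform in the variables $t_a^2/2$ gives

$$
\sum_{s:\,s_1=1}c(s\circ t)\,e^{-q_s(t)/2}=0,\qquad t\in(0,\infty)^N. \tag{9}
$$

The forms $q_s$ in this sum are distinct. Indeed, $q_s=q_{s'}$ forces $s_as'_a=s_bs'_b$ whenever $G_{ab}\ne0$, and connectivity then gives $s=s'$. For almost every $t$, the numbers $q_s(t)$ are therefore distinct.

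Replace such a $t$ by $rt$ in (9) and divide by $r^{2m}$. The functions $r\mapsto e^{-r^2q_s(t)/2}$ are linearly independent, so $c(t)=0$. Thus $c$ is the zero polynomial. As $i$ varies, its coefficients give $\mathbb E[\varepsilon_X(z)p(\psi)]=0$ for every monomial $p$ of degree $2m+1$.

Now let $X$ be arbitrary. By (A3) for the empty set, there is a finite $Y\supset X$ whose Gram graph is connected. Moving the added points slightly gives another such set $Y'$ with $Y\cap Y'=X$. By the first part, $z\mapsto\mathbb E[\phi(z)p(\phi(X))]$ lies in $\mathcal V_Y\cap\mathcal V_{Y'}$. By (A2), this intersection is $\mathcal V_X$. ∎

### 4.2 From point evaluations to Wick's formula

**Proposition 4.2 (Mixed moments vanish exactly for Wick tensors).** For each $m\ge1$, conditions $(\mathrm L_m)$ and $(\mathrm W_m)$ are equivalent.

*Proof.* Under $(\mathrm W_m)$, every term of $\mathbb E[\phi(z)\prod_i\phi(x_i)]$ depends on $z$ through a single factor $k(z,x_i)$. This gives $(\mathrm L_m)$.

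Conversely, assume $(\mathrm L_m)$. Let $U$ be a set of $2m$ distinct points, and put $W_U=\prod_{u\in U}\phi(u)$. For $x\notin U$, the function $z\mapsto\mathbb E[W_U\phi(x)\phi(z)]$ lies in $\mathcal V_{U\cup\{x\}}$. Let $c(U;x)$ be its coefficient on $k(\cdot,x)$, which is unique by (A2). Applying $\Lambda_U$ gives

$$
\mathbb E[W_U\,\phi(x)\,\varepsilon_U(z)]=c(U;x)\,k_U(x,z).
$$

Condition $(\mathrm L_m)$ also gives $\mathbb E[W_U\phi(u)\varepsilon_U(z)]=0$ for $u\in U$. Therefore

$$
\mathbb E[W_U\,\varepsilon_U(x)\,\varepsilon_U(z)]=c(U;x)\,k_U(x,z). \tag{10}
$$

The left side is symmetric in $x$ and $z$. Hence $c(U;x)=c(U;z)$ whenever $k_U(x,z)\ne0$. By (A3), $c(U;x)=c(U)$ does not depend on $x$. For every set $Y$ of $2m+1$ distinct points, we obtain

$$
\mathbb E\Big[\phi(z)\prod_{x\in Y}\phi(x)\Big]=\sum_{x\in Y}c(Y\setminus\{x\})\,k(z,x). \tag{11}
$$

We next bound $c(U)$ as points of $U$ merge. Let $\mathcal H$ be the linear span of the variables $\phi(x)$, with the $L^2$ inner product. Fix a subspace $\mathcal H_0\subset\mathcal H$ of dimension $2m+1$. It contains a unit vector $e$ orthogonal to $\phi(u)$ for all $u\in U$. This vector is a linear combination of residuals $\varepsilon_U(x)$, so (10) gives $c(U)=\mathbb E[W_Ue^2]$. All norms on $\mathcal H_0$ are equivalent, and thus

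$$
|c(U)|\le C\,\|W_U\|_{L^2}, \tag{12}
$$

with $C$ independent of $U$.

Now take $h=\sum_at_a\phi(x_a)\in\mathcal H$. For $\ell=1,\dots,2m+1$, let $h_\ell=\sum_at_a\phi(x_{a,\ell})$, where all the points $x_{a,\ell}$ are distinct. Expanding the product and using (11) gives

$$
\mathbb E\Big[v\prod_\ell h_\ell\Big]=\sum_\ell C_\ell\,\mathbb E[vh_\ell]\qquad\text{for all }v\in\mathcal H,
$$

with scalars $C_\ell$ independent of $v$. Let $x_{a,\ell}\to x_a$ while keeping the points distinct, as (A1) permits. By (12), the $C_\ell$ stay bounded. Passing to a subsequence yields

$$
\mathbb E[v\,h^{2m+1}]=C(h)\,\mathbb E[vh]\qquad\text{for all }v\in\mathcal H .
$$

So, on each finite-dimensional subspace, the gradient of $h\mapsto\mathbb Eh^{2m+2}$ is parallel to $h$. This function is therefore constant on the unit sphere of $\mathcal H$, and it equals a multiple of $\|h\|_{L^2}^{2m+2}$. Polarization gives $(\mathrm W_m)$. ∎

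### 4.3 Classification at positive ridge

**Proposition 4.3 (Classification at each loop order).** Fix $\gamma>0$ and $m\ge1$. The following are equivalent.

1. The ensemble is a kernel machine to order $m$.
2. Conditions $(\mathrm W_1),\dots,(\mathrm W_m)$ hold.
3. $\Lambda_X\bar f_n(z)=O(n^{-m-1})$ for every training sample and every $z$.

*Proof.* Statement 2 implies 3 by Proposition 4.2 and by Proposition 3.1 at order $m+1$. Statement 3 implies 1 with $\kappa_n=k$.

Assume 1, and work along its sequence of widths. By induction on $m$, we may assume $(\mathrm L_j)$ for $j<m$, so that (4) applies.

We first normalize the effective kernel. Consider the sample with the single input $x$, multiplicity one and label one. Comparing (2) with (4) gives

$$
\alpha_n\kappa_n(z,x)=\beta_nk(z,x)+(-1)^mn^{-m}b_m(z)+o(n^{-m}),
$$

where $\beta_n\to(k(x,x)+\gamma)^{-1}$. Taking $z=x$ shows that $\alpha_n\ne0$ for large $n$. Multiplying $\kappa_n(\cdot,x)$ by $\alpha_n/\beta_n$ does not change its span. We may therefore assume that, for every $x$ and $z$,

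$$
\kappa_n(z,x)=k(z,x)+(-1)^mn^{-m}u_x(z)+o(n^{-m}) \tag{13}
$$

for certain fixed functions $u_x$.

Now take an arbitrary sample. Evaluating (2) on $X$, and using (4) and (13), shows that $\alpha_n\to R\mathbf y$. Apply $\Lambda_X$ to (2) and compare the terms of order $n^{-m}$:

$$
b_m(z)=\sum_i(R\mathbf y)_i\,\Lambda_Xu_{x_i}(z).
$$

The vector $R\mathbf y$ is arbitrary, so

$$
\mathbb E\big[\varepsilon_X(z)(\psi^\top R\psi)^m\phi(x_i)\big]=\Lambda_Xu_{x_i}(z). \tag{14}
$$

The right side of (14) does not depend on the multiplicities. On the left, $R=(DG+\gamma I)^{-1}D$ with $D=\operatorname{diag}(d_i)$. After multiplication by $\det(DG+\gamma I)^m$, equation (14) is a polynomial identity on the positive integer grid. It therefore holds for all real $d$.

Setting $d=0$ shows that the right side of (14) vanishes. Taking arbitrary positive $d$ then gives (8). Propositions 4.1 and 4.2 yield $(\mathrm W_m)$. ∎

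In particular, renormalizing the kernel never improves the order of agreement.

**Corollary 4.4 (Exact classification).** Fix $\gamma>0$, and assume that for each $x$ there is $t>0$ with $\mathbb Ee^{t|\phi(x)|}<\infty$. The following are equivalent.

1. The ensemble is a kernel machine at infinitely many widths.
2. $\bar f_n\in\mathcal V_X$ for every width and every training sample.
3. For an independent uniform sign $s$, the process $s\phi$ has the finite-dimensional distributions of $S\zeta$. Here $\zeta$ is a centered Gaussian process with covariance $k$, and $S\ge0$ is independent of $\zeta$ with $\mathbb ES^2=1$.

*Proof.* Clearly 2 implies 1.

That 3 implies 2 is the conditioning argument of Jacot et al. Formula (1) is unchanged when a feature changes sign, so we may take $\phi=S\zeta$. The residual $\Lambda_X\zeta(z)$ is centered and independent of $(S,\zeta(X))$. Hence (6) vanishes.

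Assume 1. Proposition 4.3 gives $(\mathrm W_m)$ for every $m$. Apply Gram–Schmidt to the values of $s\phi$ on a countable dense set. By (A2), this produces an infinite orthonormal sequence $\xi_1,\xi_2,\dots$. Every initial segment has vanishing odd moments and rotation-invariant even moments. It also has an exponential moment, so its law is determined by its moments and is rotation invariant.

We now use Schoenberg's theorem (Schoenberg, 1938; Kingman, 1972). It states that an infinite sequence with rotation-invariant initial segments is distributed as $(SZ_1,SZ_2,\dots)$, where the $Z_i$ are i.i.d. standard normal and $S\ge0$ is independent of them. By (A1), $s\phi(x)=\sum_ia_i(x)\xi_i$ in $L^2$ for every $x$. Taking $\zeta=\sum_ia_iZ_i$ proves 3. ∎

### 4.4 First-order classification at zero ridge

Multiplicities have no effect on an interpolant, so Proposition 4.1 is unavailable. At first order, a direct computation replaces it under one further assumption.

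**(A4)** The set of pairs whose correlation $k(x,x')/\sqrt{k(x,x)k(x',x')}$ lies in $\{0,\pm\frac12\}$ has empty interior in $\mathcal X^2$.

**Proposition 4.5 (Three training points decide the ridgeless case).** Let $\gamma=0$ and assume (A4). The following are equivalent.

1. $\bar f_n(z)-f_\infty(z)=o(1/n)$ for every $z$ and every sample with $N\le3$.
2. The same holds for every sample.
3. Condition $(\mathrm W_1)$ holds.

*Proof.* Statement 3 implies 2 by Proposition 4.2 and (7), and 2 implies 1.

Assume 1, and put $C_{abc}=\mathbb E[\varepsilon_X(z)\phi(x_a)\phi(x_b)\phi(x_c)]$. By (7),

$$
\sum_{a,b}(G^{-1})_{ab}\,C_{abi}=0\qquad\text{for each }i. \tag{15}
$$

If a monomial satisfies $(\mathrm L_1)$ on a subset of $X$, it also does so on $X$, because the spaces $\mathcal V_X$ are nested.

For $N=1$, equation (15) gives $C_{111}=0$. For $N=2$, it then reduces to

$$
-2G_{12}C_{112}+G_{11}C_{122}=0,\qquad G_{22}C_{112}-2G_{12}C_{122}=0.
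$$

The determinant $4G_{12}^2-G_{11}G_{22}$ is nonzero on a dense set of pairs, by (A4). Continuity gives $C_{112}=C_{122}=0$ for all distinct pairs.

For $N=3$, only $C_{123}$ remains, and (15) says that $(G^{-1})_{ab}C_{123}=0$ for all $a\ne b$. By (A4), $G$ is nondiagonal on a dense set of triples, and then so is $G^{-1}$. Thus $C_{123}=0$ for all distinct triples.

Every cubic monomial involves at most three points, so $(\mathrm L_1)$ holds. Proposition 4.2 gives $(\mathrm W_1)$. ∎

## 5 Examples and Mechanisms

### 5.1 Standard features

**Corollary 5.1 (Failure for the usual feature maps).** Condition $(\mathrm W_1)$ fails in the following two cases.

- **Fourier features:** $\phi(x)=\sqrt2\cos(\omega^\top x+b)$ on $\mathbb R^d$, $d\ge2$, where $\omega$ has a density and $b$ is an independent uniform phase.
- **Neurons:** $\phi(x)=\sigma(w^\top x+b)$ on $\mathbb S^{d-1}$, $d\ge4$. Here $w\sim\mathcal N(0,C_WI)$ and $b\sim\mathcal N(0,C_b)$ are independent, with $C_W,C_b>0$. The activation $\sigma$ has polynomial growth and is not almost everywhere a polynomial.

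More generally, let $\phi(x)=F(\omega,x)$ with $\omega\in\mathbb R^p$ and $F$ locally Lipschitz in $\omega$. Under the hypotheses of Corollary 4.4, the ensemble is a kernel machine at no more than finitely many widths.

*Proof.* For Fourier features, (A1) is immediate. Assumption (A2) holds because a nonzero trigonometric sum vanishes only on a null set. Since $\mathbb E\phi(x)^4=3/2$, condition $(\mathrm W_1)$ would require $\lambda_1=1/2$. With $\delta=x-x'\ne0$, however,

$$
\mathbb E[\phi(x)^2\phi(x')^2]=\tfrac12+\mathbb E\cos^2(\omega^\top\delta)>\tfrac12+k(x,x')^2,
$$

and the right side is the value that $(\mathrm W_1)$ predicts.

For neurons, rescale $\sigma$ so that $C_W+C_b=1$. Assumption (A1) follows by approximating $\sigma$ in Gaussian $L^p$ by bounded continuous functions. Let $s_j=\mathbb E[\sigma(Z)\mathrm{He}_j(Z)]$ for standard normal $Z$. Then

$$
k(x,x')=\chi(\rho):=\sum_j\frac{s_j^2}{j!}\rho^j,\qquad \rho=C_b+C_W\,x^\top x' .
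$$

Infinitely many $s_j$ are nonzero. For distinct points $|\rho|<1$, so high Hadamard powers of the matrix of correlations approach the identity. This gives (A2).

The fourth moment is a real-analytic function $T$ of the six preactivation correlations $\rho_{ab}$, on the convex set of positive definite correlation matrices. For $d\ge4$, the inputs realize an open subset of this set. So $(\mathrm W_1)$ would give, on the whole set,

$$
T=\lambda_1\big[\chi(\rho_{12})\chi(\rho_{34})+\chi(\rho_{13})\chi(\rho_{24})+\chi(\rho_{14})\chi(\rho_{23})\big].
$$

Choose $j\ge2$ with $s_j\ne0$. Apply $\partial_{\rho_{12}}\partial_{\rho_{34}}\partial_{\rho_{14}}^{j-1}\partial_{\rho_{23}}^{j-1}$ at the identity matrix. The right side gives zero. On the Gaussian density in $t\in\mathbb R^4$, the derivative $\partial_{\rho_{ab}}$ acts as $\partial_{t_a}\partial_{t_b}$. The left side therefore gives $s_j^4\ne0$, a contradiction.

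In the last case, take $N>p$. The vector $\pm\psi$ then lies in a Lebesgue-null subset of $\mathbb R^N$. The law of $S\zeta(X)$ has a nonzero absolutely continuous part, so statement 3 of Corollary 4.4 fails. ∎

Assumption (A4) holds for these neurons because $\chi$ is analytic and nonconstant. It also holds for Fourier features of the Gaussian and Matérn kernels. In all these cases, the ridgeless ensemble differs from the kernel interpolant at exact order $1/n$ on some sample of at most three points.

### 5.2 A counterexample at every width

**Proposition 5.2 (Softplus ensembles do not reproduce the interpolant).** Let $\phi(x)=\log(1+e^{\omega x})$ with $\omega\sim\mathcal N(0,1)$. Interpolate the single observation $x_1=1$, $y_1=1$. Then, for every $n\ge2$,

$$
f_\infty(0)<\mathbb Ef_\Theta(0)<\infty .
$$

*Proof.* Here $f_\Theta(0)=(\log2)\sum_j\psi_j/\sum_j\psi_j^2$. It is integrable because it is at most $\max_j\psi_j^{-1}$, and $\psi^{-1}\le1+e^{-\omega}$.

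Define $h(t)=n\,\mathbb E\big[(t^2+\sum_{j\ge2}\psi_j^2)^{-1}\big]$. By exchangeability, $\mathbb E[\psi^2h(\psi)]=1$. Let $\nu$ be the law of $\psi$ reweighted by $\psi^2/\mathbb E\psi^2$. Both $h(t)$ and $1/t$ are strictly decreasing, so they are strictly positively correlated under $\nu$. Hence

$$
\frac{\mathbb Ef_\Theta(0)}{\log2}=\frac{\mathbb E_\nu[h(\psi)/\psi]}{\mathbb E_\nu[h(\psi)]}>\mathbb E_\nu[1/\psi]=\frac{\mathbb E\psi}{\mathbb E\psi^2}=\frac{f_\infty(0)}{\log2}.\qquad∎
$$

Dern et al. assume that products of whitened training features with the test residual are sub-exponential, and that $K_\Theta$ is almost surely invertible. Both hold here, since the features are sub-Gaussian and positive. Their Lemma 3.1 and Theorem 3.2 are therefore false as stated.

### 5.3 Consequences for test error

**Corollary 5.3 (An ensemble can beat the whole kernel span).** Let $\gamma>0$ and suppose that $(\mathrm W_1)$ fails. Let $\mu$ be an atomless probability measure of full support with $\int k(z,z)\,d\mu<\infty$. Then there are a continuous target $f_\star$ and a sample labeled by it such that

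$$
\|\bar f_n-f_\star\|_{L^2(\mu)}^2=\min_{f\in\mathcal V_X}\|f-f_\star\|_{L^2(\mu)}^2-\frac2n+O(n^{-3/2}).
$$

*Proof.* By (4) and Proposition 4.3, some sample has $b_1\ne0$. This function is continuous and vanishes on $X$, so it is not in $\mathcal V_X$. The finite signed measures $\delta_{x_i}$, $k(\cdot,x_i)\mu$ and $b_1\mu$ are thus linearly independent. Hence there is a bounded continuous function $v$ with

$$
v(X)=\mathbf y-f_\infty(X),\qquad v\perp\mathcal V_X\ \text{in }L^2(\mu),\qquad \langle v,b_1\rangle_\mu=-1 .
$$

Set $f_\star=f_\infty+v$. The minimum in the statement equals $\|v\|_\mu^2$. By (4), we have $\langle v,\bar f_n-f_\infty\rangle_\mu=n^{-1}+O(n^{-3/2})$ and $\|\bar f_n-f_\infty\|_\mu^2=O(n^{-2})$. Expanding the square proves the claim. ∎

No choice of ridge or spectral filter in the infinite-width model recovers this gain. The next example shows that the discrepancy need not shrink when the sample grows with the width.

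**Proposition 5.4 (Order-one separation at any overparameterization ratio).** Let $c>1$ and $0<\delta<1$. Take the design $\{1,\dots,N\}$, the constant target $1$ and the uniform population on $[1,N]$. There is a sub-Gaussian feature law on $\mathbb R$ such that, for all $N\ge2$ and $N+2\le n\le cN$:

- the ridgeless ensemble $\mathbb Ef_\Theta$ has test error at most $\delta^2$;
- the infinite-width model has test error at least $1/8$ for every $\gamma\ge0$.

*Proof.* Let $k_0(x,x')=(1-|x-x'|)_+$ and $k_1(x,x')=(1-4|x-x'|)_+$. Both have Gram matrix $I$ on the design. Put $\pi=\delta/c$. With probability $\pi$, draw a centered Gaussian process with covariance $k_1/\pi$ (type 1). Otherwise draw one with covariance $k_0$ (type 0).

Then $k=k_1+(1-\pi)k_0$. At population points at distance at least $1/4$ from the integers,

$$
f_\infty=\frac{1-\pi}{2-\pi+\gamma}\le\frac12 .
$$

These points have measure $1/2$, which proves the second claim.

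Let $B_a$ be the sum of $\psi_j\psi_j^\top$ over features of type $a$, and let $B=B_0+B_1$. The matrix $B$ dominates a standard Wishart matrix with $n\ge N+2$ degrees of freedom, whose inverse is integrable. By Cauchy–Schwarz, the expectations below exist. Conditioning on the types and the training features gives

$$
\mathbb Ef_\Theta(z)=\sum_{a=0}^1k_a(z,X)\,\mathbb E[B_aB^{-1}]\,\mathbf y .
$$

By rotation invariance, $\mathbb E[B_1B^{-1}]=\theta I$ for a scalar $\theta$. Each leverage $\psi_j^\top B^{-1}\psi_j$ lies in $[0,1]$. Taking traces therefore gives $0\le\theta\le\pi n/N\le\delta$. On $[1,N]$ we obtain

$$
\mathbb Ef_\Theta(z)=1-\theta+\theta\sum_ik_1(z,i)\in[1-\delta,1].\qquad∎
$$

### 5.4 Sharpness of the classification

**Every loop order occurs.** Fix a continuous kernel satisfying (A2) and (A3), and an orthonormal basis $(e_i)$ of its reproducing kernel Hilbert space. Let $\phi=\sum_i\xi_ie_i$, where the $\xi_i$ are i.i.d. with the $(m+1)$-point Gauss–Hermite law. This law is bounded and matches the standard normal moments through order $2m+1$, but not at order $2m+2$. Hence $(\mathrm W_j)$ holds for $j<m$.

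Each $\xi_i$ is a limit in every $L^p$ of linear combinations of feature values. So $(\mathrm W_m)$ would give $\xi_1$ and $(\xi_1+\xi_2)/\sqrt2$ the same moment of order $2m+2$. Their lower cumulants agree, but their nonzero cumulants of that order differ by the factor $2^{-m}$. The first obstruction therefore appears at order $n^{-m}$ exactly.

**Assumption (A3) cannot be dropped.** Let $\phi$ be a compensated unit-rate Poisson process on $(0,\infty)$. It satisfies (A1) and (A2) and has exponential moments. Its conditional mean given finitely many values is linear in those values. Hence $\mathbb E[\varepsilon_X(z)\mid\psi]=0$, and (6) vanishes at every width. Its marginals are discrete, so it is not a Gaussian scale mixture up to sign. Here (A3) fails, because the kernel $\min(x,x')$ is Markov.

## 6 Conclusion

The mixed train–test moments determine how far a random feature ensemble is from being a kernel method. At positive ridge, the ensemble is a kernel machine to order $m$ exactly when the even feature moments through order $2m+2$ have Wick form up to scalars. For features with exponential tails, exact equivalence singles out Gaussian scale mixtures, up to sign. The exact kernel representation known for Gaussian features thus extends to a random overall scale and no further.

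At zero ridge, the first-order classification already excludes the standard feature families, and the general identity between ensembles and kernel interpolants is false. Whether the higher-order converse also holds at zero ridge remains open, as does the case of features that share hidden layers.
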